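# On the existence of stable duopolies in multi-market constant sum congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair showed that Erlang-B providers competing for one market of fixed size can always be arranged in a duopoly that withstands mergers and splits. We ask whether this survives when providers meet in many markets and a coalition binds its members in all of them. It fails at every load, even when each market has just three single-server providers. Under their perfect assessment rule, such a system may have no stable configuration, stability may require arbitrarily many coalitions, and deciding existence is NP-hard.

We then prove existence for any number of markets and any prices, under conditions on concentration. Suppose that loads per server are bounded below, that each provider has at most $D$ rivals, and that positive capacity shares are at least $1/D$. A stable duopoly exists if, in each market, the providers other than the two largest hold at least a fixed fraction of the capacity and have squared shares summing to at most $c/\log D$. Here $c$ depends only on that fraction and the load bound. Below critical load, "two largest" cannot be replaced by "three largest". If all the squared shares in each market sum to at most $c/\log D$, proportional payoffs suffice, and for that conclusion the order $1/\log D$ is optimal.

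*Subject classification:* cooperative games; loss systems; market structure.

## 1. Introduction

Providers of a congestible service gain from pooling their servers. When each has its own customers, this gain can usually be divided so that all of them cooperate (Karsten et al. 2015). Singhal, Kavitha and Nair (2023), henceforth SKN, showed that competition for customers changes the outcome. Their providers operate Erlang-B systems and divide a market of fixed size through a Wardrop equilibrium. When only mergers and splits may block, no partition into three or more coalitions is stable, and some duopoly always is.

That theory concerns one market. A cellular operator, however, owns capacity in many cells and meets different rivals in each. When two operators merge, they merge everywhere. One partition must then serve many constant sum games, and a division that suits one market may create a monopoly in another. The combined game is still constant sum and still has economies of scale. It therefore tests whether these two features are enough to produce stable duopolies.

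We find that they are not, and we identify additional conditions that are. The contrast is between markets with two large providers and markets with three.

### Our contributions

- We show that markets with three identical providers can impose any prescribed list of constraints of the form "these providers occupy exactly two coalitions" (Section 3). Hence, at every load, configurations stable under SKN's perfect assessment rule may not exist, may require arbitrarily many coalitions, and are NP-hard to detect.

- We prove that a stable duopoly exists when every market consists of two arbitrary providers and a sufficiently substantial and fragmented fringe (Section 4.1). The theorem assumes lower bounds on loads and positive shares, and an upper bound on the number of rivals. The number of markets and their prices are unrestricted. Without large providers, proportional payoffs suffice.

- We show that, below critical load, a third large provider can destroy existence however fragmented the fringe is. We also show that our fragmentation condition has the optimal order for proportional payoffs, and for the stability of most duopolies (Section 4.2).

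### Related Literature

*Resource pooling in queues:* Anily and Haviv (2010) and Karsten et al. (2015) study pooling with dedicated customers. The closest work to ours is SKN, from which we take the model of each market and both notions of stability. We know of no earlier treatment of their game with several markets.

*Coalition formation:* Merge and split rules based on improving an order on partitions always terminate (Apt and Witzel 2009). Here only the departing group must gain from a split, so that argument does not apply. Sums of small cooperative games were studied computationally by Deng and Papadimitriou (1994) and Conitzer and Sandholm (2004). The reduction of essential three-person constant sum games to the majority game is due to von Neumann and Morgenstern (1944).

*Multi-market contact:* Bernheim and Whinston (1990) observed, for repeated price competition, that slack in one market can cover a violated incentive constraint in another. Our existence proof uses this idea with the local lemma of Erdős and Lovász (1975). Our counterexamples borrow two familiar devices: splitting a long clause into clauses of length three, and attaching new vertices to every subset of a large set, as in Tutte's construction of graphs of high chromatic number.

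## 2. Model and Preliminaries

### 2.1 System model

There is a set $\mathcal N$ of $n$ providers and a finite nonempty collection of markets. Provider $i$ owns $N_{i,m}\ge0$ identical servers in market $m$. We write $i\in m$ if $N_{i,m}>0$. Different markets may have the same providers. For $Q\subseteq\mathcal N$, let $N_{Q,m}=\sum_{i\in Q}N_{i,m}$, and let $N_m=N_{\mathcal N,m}\ge1$. The *share* of $i$ in $m$ is $w_{i,m}=N_{i,m}/N_m$. Two providers are *rivals* if they belong to a common market.

Jobs of unit mean size arrive in market $m$ as a Poisson process of rate $\Lambda_m>0$. The *load* of the market is $\rho_m=\Lambda_m/N_m$. Each unit of arrival rate earns a *price* $\beta_m>0$.

A single partition $\mathcal P$ of $\mathcal N$ applies in all markets. In each market, a coalition pools its servers into one loss system. With $s$ servers and arrival rate $a$, its blocking probability is
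$$B(s,a)=\frac{a^s/s!}{\sum_{j=0}^s a^j/j!}.$$

### 2.2 User behavior: Wardrop equilibrium

The rate $\Lambda_m$ divides among the coalitions present in $m$ so that their blocking probabilities agree. Coalition $C$ receives $\lambda^{\mathcal P}_{C,m}$, which is zero if $C$ is absent. We use three single-market facts from Theorem 1 of SKN.

- **(W1)** This division exists, is unique, and gives a positive rate to every coalition present.
- **(W2)** If two coalitions merge while a third is present, their total rate strictly increases.
- **(W3)** If exactly two coalitions are present and their capacities differ, the larger receives more than $\rho_m$ per server and the smaller receives less.

Let $\Psi_m(k)$ be the rate per server of a coalition with $k$ servers when all the remaining servers belong to one opponent. Thus $\Psi_m(N_m)=\rho_m$.

### 2.3 Coalition formation game: Blocking and stability

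The worth of $C\in\mathcal P$ is $V_C^{\mathcal P}=\sum_m\beta_m\lambda^{\mathcal P}_{C,m}$. In (W2), the coalitions outside the merger have a common blocking probability, so their rates all move in the same direction, and hence all fall. The least worth that $Q$ can have is therefore attained when its opponents unite:
$$v(Q)=\sum_m\beta_mN_{Q,m}\Psi_m(N_{Q,m}).$$
Terms with $N_{Q,m}=0$ are omitted throughout.

A *configuration* $(\mathcal P,\Phi)$ assigns payoffs $\phi_i\ge0$ with $\phi(C)=V_C^{\mathcal P}$ for all $C\in\mathcal P$, where $\phi(Q)=\sum_{i\in Q}\phi_i$. The *proportional* payoff vector $\Phi_p^{\mathcal P}$ is
$$\phi^{\mathcal P}_{p,i}=\sum_{m\ni i}\beta_m\frac{N_{i,m}}{N_{C,m}}\lambda^{\mathcal P}_{C,m},\qquad i\in C\in\mathcal P.$$

A candidate blocking coalition $Q$ is either a union of coalitions of $\mathcal P$ (a merger) or a subset of one of them (a split). With one market, the following rules are those of SKN.

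**RB-PA rule** (restricted blocking, perfect assessment). $Q$ blocks if $v(Q)>\phi(Q)$.

**RB-IA rule** (restricted blocking, imperfect assessment). $Q$ blocks if $v(Q)>\phi_p^{\mathcal P}(Q)$ and $V_Q^{\hat{\mathcal P}}>\phi(Q)$. Here $\hat{\mathcal P}$ is obtained by forming $Q$ and leaving all other providers in place.

By a *stable configuration* we always mean one that is unblocked under RB-PA. As in SKN, a *stable partition* is one that is unblocked under RB-IA for every consistent payoff vector. A *duopoly* is a partition into two coalitions. The following lemma is proved in Appendix A.

**Lemma 1.**

*(i) A configuration is stable if and only if at most two coalitions are present in each market and $\phi(Q)\ge v(Q)$ whenever $Q\subseteq C\in\mathcal P$.*

*(ii) $\mathcal P$ is a stable partition if and only if $(\mathcal P,\Phi_p^{\mathcal P})$ is a stable configuration.*

The exclusion of a third competitor thus survives within each market. When at most two coalitions are present in each market and $Q\subseteq C\in\mathcal P$, we also have
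$$\phi_p^{\mathcal P}(Q)-v(Q)=\sum_m\beta_mN_{Q,m}\big[\Psi_m(N_{C,m})-\Psi_m(N_{Q,m})\big].\tag{1}$$

## 3. Three Providers per Market: An Impossibility Result

In a *triple system*, every market has three providers with one server each, all markets have the same arrival rate $\Lambda$, and prices are positive integers. A market of price $\beta$ is equivalent to $\beta$ markets of price one. The markets may therefore be taken to be identical, apart from who operates in them.

Our first theorem shows how much such systems can encode (proof in Appendix A).

**Theorem 1.** *Let $V$ be a finite set, and let $\mathcal T$ be a nonempty finite list of triples from $V$, with repeated entries allowed. One can construct in polynomial time a triple system whose providers include $V$ and which has the following properties for every $\Lambda>0$.*

*(i) In every stable configuration, the entries of each triple in $\mathcal T$ occupy exactly two coalitions.*

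*(ii) Every partition of $V$ with this property extends, without additional coalitions, to a stable configuration.*

**Corollary 1.** *Fix any $\Lambda>0$.*

*(i) Some triple system has no stable configuration, and hence no stable partition.*

*(ii) For every $r\ge2$, some triple system has stable configurations, all of which have at least $r$ coalitions.*

*(iii) It is NP-hard to distinguish triple systems in which some duopoly carries a stable configuration from those with no stable configuration.*

A coalition that monopolises a three-provider market is vulnerable, since any two of the providers gain there by expelling the third. The difficulty is that gains from other markets can hold the coalition together. Our construction turns this against the providers. Certain groups can avoid a split only by placing a strict majority of their members on one side. A cheaper layer of markets then converts that majority into a profitable split.

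The proof uses only that each market is symmetric and constant sum, and that two allies obtain more than two thirds of it. The result therefore holds for any congestion model with these properties.

## 4. Stable Duopolies

### 4.1 Existence

Let $0<\rho_0\le1$ and $D\ge2$. Call a system *$(\rho_0,D)$-regular* if every load is at least $\rho_0$, every provider has at most $D$ rivals, and every positive share is at least $1/D$.

The *leaders* of a market are its two largest providers, with ties broken arbitrarily. Its other providers form its *fringe* $F_m$. Define
$$H_m=\sum_{i\in m}w_{i,m}^2,\qquad H_m^F=\sum_{i\in F_m}w_{i,m}^2.$$
The first quantity is the Herfindahl index of capacity. Our main existence result follows (proof in Appendices B and C).

**Theorem 2.** *For all $\rho_0,\delta\in(0,1]$ there is $c>0$ such that the following holds for every $D\ge2$ and every $(\rho_0,D)$-regular system.*

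*(i) If every fringe has total share at least $\delta$ and $H_m^F\le c/\log D$ for all $m$, then some duopoly carries a stable configuration.*

*(ii) If $H_m\le c/\log D$ for all $m$, then some duopoly is a stable partition.*

*(iii) If also $D\ge n$, the conclusion of (i) or (ii), respectively, holds for $\{S,\mathcal N\setminus S\}$ for at least a fraction $1-1/n$ of all sets $S\subseteq\mathcal N$.*

The constant does not depend on the number of markets, their sizes or their prices, and loads need no upper bound. Part (i) allows highly concentrated markets, since the leaders may hold a share $1-\delta$ and may belong to the same coalition.

The theorem cannot be proved by making each market stable separately, because every duopoly may leave some markets monopolised (Section 5). We show instead that an evenly divided market gives every group that would break it up a definite loss. A random partition divides most markets evenly. It then suffices that, for each pair of rivals, unevenly divided markets carry only a small part of their common business.

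### 4.2 Sharpness

The next theorem examines the main hypotheses (proof in Appendix C).

**Theorem 3.**

*(i) For every $\rho\in(0,1)$ there are $\delta,A>0$ with the following property. For every $k\ge1$, there is a system with at most $Ak$ providers and no stable configuration, in which each market has load $\rho$, three providers of share $(1-\delta)/3$, and $k$ providers of share $\delta/k$.*

*(ii) For every $\rho>0$ and $k\ge3$, there is a system with $n\le5^k$ providers and no stable partition, in which each market has load $\rho$ and $k$ single-server providers.*

*(iii) For every $\rho>0$ and $k\ge3$, there is a system with markets as in (ii) and $n\le5^k$, in which $\{S,\mathcal N\setminus S\}$ carries a stable configuration for at most a fraction $e^{-k}$ of the sets $S$.*

In (i) we can take $D=O(k)$, and the squared shares outside the three largest sum to $\delta^2/k$. So Theorem 2(i) is false with three leaders. In (ii) and (iii) we can take $D=n$, and $H_m=1/k<2/\log D$. So the order $1/\log D$ cannot be improved in Theorem 2(ii) or 2(iii).

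## 5. Case Studies

**A stable local monopoly.** Let the providers be the points of the Fano plane and the markets its lines, with single servers, unit prices and $\Lambda=8/3$. Since $B(2,2)=B(1,2/3)$, two allies receive $2$ and their opponent receives $2/3$.

Let $S$ consist of a line and one further point $p$. In (1), the monopolised line contributes at least $-2/9$. A split of $S$ that separates points of this line also separates $p$ from one of them, which contributes $1/3$. No other term is negative, and the complement of $S$ contains no line. Thus $\{S,\mathcal N\setminus S\}$ is a stable partition, although the monopoly would be unstable in isolation.

**All possible markets.** Let every $k$-subset of the providers be a market with one server per provider, arbitrary price and load at least $\rho_0$. If $n\ge2k-1$, every duopoly monopolises some market. Nevertheless, almost all duopolies are stable partitions once $k\ge c^{-1}\log n$, by Theorem 2(iii).

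## 6. Conclusions and Future Work

Constant total demand and economies of scale limit each market to two coalitions. They neither guarantee stability nor bound the number of coalitions in the industry. Under the conditions of Theorem 2, stable duopolies persist with two large providers per market, whereas three can destroy them.

Three questions remain open. We do not know whether the factor $\log D$ is needed in Theorem 2(i), where only existence with unrestricted transfers is asserted. Our negative results do not cover configurations that are unblocked under RB-IA only for particular payoffs. Finally, our counterexamples are large and the constant $c$ is very small, so the thresholds at practical sizes are still to be found.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** (i) Suppose that three or more coalitions are present in $m$, and let $C$ be one of them. By (W2), the merger $\mathcal N\setminus C$ gains strictly in $m$ and loses in no market. It therefore blocks.

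Suppose instead that at most two coalitions are present in every market. In each market, a union of coalitions then owns nothing, everything, or exactly the servers of one of the two. No merger gains, and only the inequalities for splits remain.

(ii) If $(\mathcal P,\Phi_p^{\mathcal P})$ is stable, no candidate passes the first test of RB-IA. Otherwise some candidate satisfies $V_Q^{\hat{\mathcal P}}\ge v(Q)>\phi_p^{\mathcal P}(Q)$, and it blocks this configuration under RB-IA. ∎

### Two tests for triple systems

Let $\Delta=\Lambda-3\Psi(1)$, which is positive by (W3). Against a united opponent, a coalition with $j$ providers in a market receives $j\Psi(1)+\Delta\mathbf 1\{j\ge2\}$. Let $\nu(Q)$ be the total price of the markets with at least two providers in $Q$, and substitute
$$\phi_i=\Psi(1)\sum_{m\ni i}\beta_m+\Delta x_i.$$
By Lemma 1, a partition carries a stable configuration exactly when no market meets three coalitions and the system
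$$x(C)=\nu(C),\qquad x(Q)\ge\nu(Q)\quad(Q\subseteq C)\tag{2}$$
is solvable for each coalition $C$.

Given a division of $C$ into parts $U_1,U_2,U_3$, call a market *scattered* if it meets all three parts. Call it *torn* if exactly two of its providers belong to $C$ and they lie in different parts.

**Lemma 2.** *If (2) is solvable, the total price of the scattered markets is at most that of the torn markets.*

*Proof.* We have $2\nu(C)=\sum_jx(C\setminus U_j)\ge\sum_j\nu(C\setminus U_j)$. To the difference $\sum_j\nu(C\setminus U_j)-2\nu(C)$, a market contributes $\beta_m$ if scattered, $-\beta_m$ if torn, and zero otherwise. ∎

Call a market *internal* to $C$ if all three of its providers belong to $C$. Call it a *link* if exactly two do, and regard it as an edge between those two.

**Lemma 3.** *Suppose that each internal market is assigned a path of links joining two of its providers. Suppose also that the price of each link is at least the total price of the internal markets whose paths use it. Then (2) is solvable.*

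*Proof.* For an internal market $m$, pay $\beta_m$ to every vertex of its path. This uses the price of $m$ and an amount $\beta_m$ from each link of the path.

A set $Q$ containing $j\ge1$ vertices of the path receives $j\beta_m$. It contains both ends of at most $j-1$ links of the path, so the amounts just used contribute at most $j\beta_m$ to $\nu(Q)$. If $j=0$, then $Q$ has at most one provider of $m$, and they contribute nothing. Finally, pay the unused price of each link to either of its ends. ∎

### A system that ties two providers together

A *switch* is a pair $\{s,\bar s\}$ of new providers. A *tree* on four sets $K_1,\dots,K_4$ consists of three new switches $\{a,\bar a\},\{b,\bar b\},\{c,\bar c\}$ and the markets
$$\{a,b,u\}\ (u\in K_1),\quad\{a,\bar b,u\}\ (u\in K_2),\quad\{\bar a,c,u\}\ (u\in K_3),\quad\{\bar a,\bar c,u\}\ (u\in K_4).$$

A *block* starts with four switches $\{t_j,\bar t_j\}$, whose members are its *terminals*. For each of the sixteen choices $u_j\in\{t_j,\bar t_j\}$, it contains a tree on $\{u_1\},\dots,\{u_4\}$. A block thus has 52 switches and 64 markets.

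Put $L=10^5$. The system $G(z,o)$ consists of two providers $z,o$ and the following:

- three disjoint blocks, with provider sets $K_1,K_2,K_3$, whose markets have price $L^2$;
- a *top tree* on $K_1,K_2,K_3$ and $K_4=\{o\}$, whose markets have price $L$;
- a market $\{z,s,\bar s\}$ of price $L^3$ for each of the 159 switches;
- a market $\{z,i,j\}$ of price $1$ for every two providers $i,j$ other than $z$.

There are 320 providers and $51{,}385<L$ markets. Hence, for $j=1,2,3$, the markets of price below $L^j$ have total price below $L^j$.

**Lemma 4.**

*(i) Let $G(z,o)$ be part of a triple system whose other markets contain no provider of $G(z,o)$ except possibly $z$ and $o$. Then $z$ and $o$ belong to the same coalition in every stable configuration.*

*(ii) The providers of $G(z,o)$ can be coloured red and blue, with $z$ and $o$ red, so that both colour classes satisfy the hypothesis of Lemma 3.*

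*Proof.* (i) Call the coalition of $z$ red. No market of price $1$ meets three coalitions, so all providers of $G(z,o)$ that are not red lie in a single coalition. Call it blue.

*Step 1: Every switch has a blue member.* Suppose that $s$ and $\bar s$ are red. Divide the red coalition into $\{s\}$, $\{\bar s\}$ and the rest. A market of price $L^3$ is scattered. Every torn market contains $s$ or $\bar s$, so it belongs to $G(z,o)$ and has price below $L^3$. This contradicts Lemma 2.

*Step 2: Every block has a strict blue majority.* Otherwise, every switch of some block has exactly one blue member. Let $\Gamma$ be the graph on the blue providers of this block whose edges are its blue links of price $L^2$.

By the symmetries of a tree, we may label each tree so that $a,b,c$ are blue. Its only possible edges in $\Gamma$ are then $ab$, $au_2$ and $cu_3$. Since $a,b,c$ belong to no other tree of the block, no path in $\Gamma$ joins two terminals.

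Now take the tree whose four terminals are blue. There $b$ is isolated in $\Gamma$, and $a$ is adjacent to $u_2$. Let $U_1=\{b\}$, let $U_2$ be the component of $u_1$, and let $U_3$ be the rest of the blue coalition. The market $\{a,b,u_1\}$, of price $L^2$, is scattered.

A torn market contains a provider of the block. It cannot have price $L^3$, since such a market has only one blue provider. It cannot have price $L^2$, since $U_1$ and $U_2$ are components of $\Gamma$. This again contradicts Lemma 2.

*Step 3: Provider $o$ is red.* Suppose that it is blue. Then each of $K_1,\dots,K_4$ has a strict blue majority. Relabel the top tree, permuting these sets if necessary, so that $a$ is blue. Divide the blue coalition as follows:

- $U_1$ consists of the blue members of $\{b,\bar b\}$, and is nonempty by Step 1.
- $U_2$ contains the blue members of $K_1$ if $b$ is blue, and those of $K_2$ if $\bar b$ is blue.
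- $U_3$ contains the remaining blue providers of $G(z,o)$.

Blue providers outside $G(z,o)$ are placed in the part containing $o$.

No market outside $G(z,o)$ is torn. Nor is any market of price $L^2$ or $L^3$, because the blue members of each switch and of each block lie in one part. A market of price $L$ that avoids $U_1$ has all its blue providers in $U_3$. One that meets $U_1$ is scattered if its provider $u$ is blue, and torn if $u$ is red.

By the strict majorities, scattered markets of price $L$ outnumber torn ones. The markets of price $1$ total less than $L$, so Lemma 2 is contradicted.

(ii) Colour $z$, $o$ and every $\bar t_j$ red, and every $t_j$ blue. In a tree with a red terminal, choose one such terminal. Colour exactly one member of each of the tree's three switches blue, so that the other two providers in the chosen terminal's market are blue. No market of this tree is then entirely blue. Treat the top tree in the same way, using $o$.

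Two trees in each block are coloured separately:

- On $(t_1,t_2,t_3,t_4)$, colour $a,b,c$ blue and their partners red.
- On $(t_1,t_2,\bar t_3,\bar t_4)$, with switches denoted by primes, colour $\bar a',b',\bar b',c'$ blue and $a',\bar c'$ red.

The only entirely blue market in the block is $\{a,b,t_1\}$. Assign it the path $a,t_2,\bar b',b',t_1$. Its four links have prices $L^2,L^2,L^3,L^2$, as required.

Every red provider other than $z$ and $o$ has a blue partner, and so is joined to $z$ by a link of price $L^3$. Each entirely red market contains two providers other than $o$, which we join by one or two such links. The entirely red markets have total price below $L^3$, so these links suffice. ∎

**Proof of Theorem 1.** For each $(p,q,r)\in\mathcal T$, add copies $G(p,o_1)$, $G(q,o_2)$ and $G(r,o_3)$, with all providers other than $p,q,r$ new. Add the market $\{o_1,o_2,o_3\}$ with price $L^2$.

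(i) By Lemma 4, $o_1,o_2,o_3$ belong to the coalitions of $p,q,r$, respectively. They cannot occupy three coalitions, by Lemma 1. If they occupy one, take $U_1=\{o_1\}$ and $U_2=\{o_2\}$. A market of price $L^2$ is scattered, while the torn markets have total price at most $2(L+318)$. This contradicts Lemma 2.

(ii) Suppose that a triple occupies coalitions $C$ and $C'$. In each of its three copies $G(z,o)$, put the red providers in the coalition of $z$ and the blue providers in the other of $C,C'$. No market meets three coalitions, and $\{o_1,o_2,o_3\}$ is not internal. Lemmas 4(ii) and 3 now solve (2) for every coalition. ∎

**Proof of Corollary 1.** For (i), use the single triple $(p,p,p)$. For (ii), let $|V|=r$ and use $(p,p,q)$ for all $p\ne q$.

For (iii), recall that it is NP-complete to decide whether a hypergraph with edges of size two or three has a two-colouring with no monochromatic edge (Lovász 1973). Write each edge as a triple, repeating an entry if necessary. Add two elements $p,q$, the triple $(p,p,q)$, and a triple $(p,q,i)$ for every vertex $i$. The admissible partitions have exactly two parts and correspond to the proper colourings. ∎

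## Appendix B. Estimates for a Single Market

We need bounds that are uniform in the number of servers and the load. For real $s,u>0$, define
$$R(s,u)=\int_0^\infty\Big(1+\frac{x}{su}\Big)^se^{-x}\,dx.$$
For integer $s$, this equals $1/B(s,su)$ (Jagerman 1974). Let $X$ have density proportional to the integrand. Put $Y=X/(su)$, $T=Y/(1+Y)$ and $h(s,u)=\mathbb E[X]/s=u\,\mathbb E[Y]$. Differentiation gives
$$\partial_s\log R=\mathbb E[\log(1+Y)-T]>0,\qquad\partial_u\log R=-\frac su\,\mathbb E[T]<0.$$
Also, $R(s,\cdot)$ decreases from $\infty$ to $1$. Each level curve of $R$ is therefore a smooth increasing function $u(s)$, with
$$s\,u'(s)=\sigma(s,u):=u\,\frac{\mathbb E[\log(1+Y)-T]}{\mathbb E[T]}.$$

**Lemma 5.**

*(i) The function $h$ decreases in each argument, $sh$ increases in $s$, and $h+u$ increases in $u$. Moreover, $1-u\le h\le1+1/s$.*

*(ii) We have $\sigma\le h$. If $s\ge1$, then $\sigma\ge hu/(2u+8)$.*

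*Proof.* (i) Integrating the derivative of $(su+x)(1+x/(su))^se^{-x}$ gives
$$h=1+\frac1s-u+\frac uR.$$
This yields the two bounds, the decrease of $h$ in $s$, and the increase of $h+u$ in $u$.

The logarithmic derivative of the density of $X$ is $(u+x/s)^{-1}-1$. It increases in $s$ and decreases in $u$. By likelihood ratio ordering, so does $\mathbb E[X]=sh$.

(ii) The density of $Y$ is log-concave, so $Y$ has an increasing failure rate and $\mathbb E[(Y-y)_+]\le\mathbb P(Y>y)\mathbb E[Y]$. Integrating over $y$ gives $\mathbb E[Y^2]\le2\mathbb E[Y]^2$. Furthermore,
$$\frac{T^2}2\le\log(1+Y)-T=\sum_{j\ge2}\frac{T^j}{j}\le\frac{TY}2.$$

Reweighting the size-biased law of $Y$ by the decreasing function $1/(1+Y)$ lowers its mean. Hence $\mathbb E[TY]/\mathbb E[T]\le\mathbb E[Y^2]/\mathbb E[Y]\le2\mathbb E[Y]$, and so $\sigma\le h$.

In the other direction, two applications of the Cauchy–Schwarz inequality give
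$$\sigma\ge\frac u2\,\mathbb E[T]\ge\frac u2\,\frac{\mathbb E[Y]^2}{\mathbb E[Y(1+Y)]}\ge\frac{hu}{2u+4h}.$$
Finally, $h\le2$ when $s\ge1$. ∎

Fix a market with $N$ servers and load $\rho$. For $0<t<1$, let $s_1=tN$ and $s_2=(1-t)N$. The equations
$$R(s_1,u_1)=R(s_2,u_2),\qquad s_1u_1+s_2u_2=N\rho$$
have a unique solution, which is smooth in $t$. Setting $\Psi(tN)=u_1$ extends $\Psi$ to real capacities. Normalise by
$$h_0=h(N/2,\rho),\qquad\psi(t)=\frac{\Psi(tN)-\rho}{h_0},\qquad f(t)=t\psi(t),$$
with $\psi(1)=0$ and $f(0)=0$. Then $\psi(1/2)=0$ and $f(t)+f(1-t)=0$.

**Lemma 6.**

*(i) The function $\psi$ increases on $(0,1/2]$, and $0\le\psi(t)\le1/(2(1-t))$ on $[1/2,1)$. If $\rho<1$, then $|\psi|\le\rho/(1-\rho)$ on $(0,1/2]$.*

*(ii) For $0<\tau\le1/4$, we have $|\psi|\le\tau^{-2}$ and $|\psi'|\le2\tau^{-3}$ on $[\tau,1-\tau]$.*

*(iii) For $0<\rho_0\le1$ and $0<\tau\le1/4$, there are $\gamma,\kappa_0\in(0,1/4)$, depending only on $\rho_0$ and $\tau$, such that $\psi'\ge\kappa_0$ on $[\tau,1/2+\gamma]$ whenever $\rho\ge\rho_0$ and $\tau N\ge1$.*

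*Proof.* Let $\sigma_i=\sigma(s_i,u_i)$ and $\theta_i=-s_i^{-1}\partial_u\log R(s_i,u_i)>0$. Differentiating the two defining equations with respect to $s_1$ gives
$$\theta_1(\sigma_1-s_1u_1')=-\theta_2(\sigma_2+s_2u_2'),\qquad u_1-u_2+s_1u_1'+s_2u_2'=0.$$
Therefore
$$h_0\,t\psi'(t)=\frac{\theta_1\sigma_1+\theta_2(\sigma_2+u_2-u_1)}{\theta_1+\theta_2}.\tag{3}$$

(i) For $t\le1/2$ we have $u_1\le\rho\le u_2$, so (3) is positive. If $\rho<1$, the last assertion follows from $0<u_1\le\rho$ and $h_0\ge1-\rho$.

For $t>1/2$, the level curve from $(s_2,u_2)$ to $(s_1,u_1)$ reaches height $\rho$ at some $s_*<s_1$. On $[s_2,s_*]$, Lemma 5 gives
$$\frac d{ds}\big[s(u(s)-\rho)\big]\le u-\rho+h(s,u)\le h(s,\rho)\le h(s_2,\rho)\le\frac{h_0}{2(1-t)}.$$
Integrate, and use $s_2(\rho-u_2)=s_1(u_1-\rho)$ and $s_*-s_2\le s_1$.

(ii) Let $(s_-,u_-)$ and $(s_+,u_+)$ describe the smaller and the larger side. By (i), $u_+-\rho\le h_0/(2\tau)$, and hence $\rho-u_-\le h_0/(2\tau^2)$. Thus $u_+-u_-\le h_0/\tau^2$, and
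$$\sigma_i\le h(s_-,u_-)\le h(s_-,\rho)+\rho-u_-\le h_0/\tau^2.$$
Both bounds follow, the second by (3).

(iii) Restricting the integral to $x\ge s$ gives $R(s,u)\ge(eu)^{-s}$. Also, $1+x/(N\rho_0)\le(2/\rho_0)e^{x/(2N)}$, so $R(N,\rho_0)\le(4/\rho_0)^N$. Since $R(s_-,u_-)=R(s_+,u_+)\le R(N,\rho_0)$, we obtain
$$u_-\ge e^{-1}(\rho_0/4)^{1/\tau}\qquad(\tau\le t\le1-\tau).$$
By Lemma 5(ii), $\sigma_i\ge a_\tau h(s_i,u_i)$ on this interval, where $a_\tau\in(0,1)$ depends only on $\tau$ and $\rho_0$.

For $\tau\le t\le1/2$, we have $\sigma_1\ge a_\tau h_0$ and
$$\sigma_2+u_2-u_1\ge a_\tau\big(h(s_2,u_2)+u_2-\rho\big)\ge a_\tau h(s_2,\rho)\ge a_\tau h_0/2.$$
So $\psi'(t)\ge a_\tau/2$.

Now put $\gamma=a_{1/4}/2048$ and let $1/2\le t\le1/2+\gamma$. Part (ii) with $\tau=1/4$ gives $|u_i-\rho|\le128\gamma h_0$. By Lemma 5(i), $h$ is 1-Lipschitz in $u$ and $h(s_i,\rho)\ge h_0/2$. Hence $h(s_i,u_i)\ge h_0/4$, and (3) gives $t\psi'(t)\ge a_{1/4}/4-256\gamma=a_{1/4}/8$. ∎

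## Appendix C. Proofs for Section 4

Consider one market whose positive shares are at least $1/D$. Let $S$ be a nonempty set of its providers, with total share $s=w(S)$. An *allocation* is a vector $y\in\mathbb R^S$ with $y(S)=f(s)$. The *slack* of a nonempty proper subset $Q\subset S$ is $y(Q)-f(w(Q))$. The proportional allocation is $y_i=w_i\psi(s)$.

**Lemma 7.** *For $\rho_0,\delta\in(0,1]$ there are $\varepsilon\in(0,\delta/6]$ and $\kappa\in(0,1)$ such that the following holds whenever $\rho\ge\rho_0$ and $N\ge6/\delta$.*

*(i) Under the proportional allocation, all slacks are at least $-D$. They are at least $\kappa/D^2$ if $|s-1/2|\le\varepsilon$.*

*(ii) If the fringe $F$ has $w(F)\ge\delta$ and $|w(S\cap F)-w(F)/2|\le\varepsilon$, then some allocation has all slacks at least $\kappa/D^2$.*

*Proof.* Take $\tau=\delta/6$, and take $\gamma,\kappa_0$ from Lemma 6. Put
$$\eta=\kappa_0\min(\tau,\gamma),\qquad\kappa=\eta/4,\qquad K=4\tau^{-3},\qquad\varepsilon=\min\Big(\tau,\frac\gamma2,\frac{\eta\tau}{2K}\Big).$$

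(i) With $q=w(Q)$, the slack is $q(\psi(s)-\psi(q))$, where $1/D\le q\le s-1/D$. By Lemma 6(i), it is nonnegative if $q\le1/2$, and at least $-D/2$ otherwise.

If $2\tau\le s\le1/2+\gamma$, Lemma 6 bounds the slack below by $D^{-1}\kappa_0\min(D^{-1},\tau)\ge\kappa/D^2$. This range includes $|s-1/2|\le\varepsilon$.

(ii) Let $b=1-s$ and $t=w(S\cap F)$. Then $s,b\ge2\tau$ and $t\le b+2\varepsilon$. Since $b>0$, also $b\ge1/D$. By the preceding paragraph, we may assume $s>1/2+\gamma$.

Set $\pi=\psi(b)+\eta$ and $g(x)=f(x)-\pi x$. Since $\psi(b)\le-\kappa_0\gamma$, we have $\pi\le0$. Hence
$$g(x)+g(1-x)=g(1)\ge0,\qquad g(b)=-\eta b.$$

On $[b,1/2]$ we have $f'(x)=\psi(x)+x\psi'(x)\ge\psi(b)+2\tau\kappa_0$. Using $f'(1-x)=f'(x)$ and Lemma 6(ii), we obtain
$$\eta\le g'\le K\quad\text{on }[b,1-b].\tag{4}$$
Next, $b+2\varepsilon<1/2$ and $\psi(b+2\varepsilon)\le\psi(b)+2K\varepsilon\le\pi-\eta/2$. Thus
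$$g(x)\le-\eta x/2\quad\text{on }[0,b+2\varepsilon].\tag{5}$$
In particular, $g\ge g(1)\ge0$ on $[1-b,1]$. Together with (4) and $g(b)\le-\eta/D$, this gives
$$g(x)-g(b)\ge\eta/D\quad\text{on }[b+1/D,1].\tag{6}$$

Since $t<1/2<s$, the set $S$ contains a leader, say provider 1. Pay $\pi w_i$ to each fringe member of $S$. If $S$ also contains the other leader, provider 2, let $p$ maximise $g$ on $[w_2,w_2+t]$, and pay provider 2
$$\pi w_2+g(p)+\frac{\eta}{4D}.$$
Provider 1 receives the remainder.

Every nonempty proper subset of $S$ is $U$ or $S\setminus U$ for some nonempty $U\subseteq S\setminus\{1\}$. Write $x=w(U)$ and $y(U)=\pi x+\mu$. The slacks of $U$ and $S\setminus U$ are, respectively,
$$\mu-g(x)\qquad\text{and}\qquad g(b+x)-g(b)-\mu.$$
If $2\notin U$, then $\mu=0$ and $x\le t$, so (5) and (6) apply.

If $2\in U$, then $\mu=g(p)+\eta/(4D)$, and the first slack is at least $\eta/(4D)$ by the choice of $p$. For the second, it suffices to prove
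$$g(b+x)-g(b)-g(p)\ge\frac\eta{2D}.$$
Note that $p\le s-w_1\le1-b-1/D$. There are three cases.

- If $p\le b$, then $g(p)\le0$, and (6) applies.
- If $p>b$ and $b+x\ge1-b$, then $g(b+x)-g(b)\ge g(1)-g(b)=g(1-b)\ge g(p)+\eta/D$, by (4).
- If $p>b$ and $b+x<1-b$, then $p\le w_2+t\le b+x+2\varepsilon$. By (4), $g(p)-g(b+x)\le2K\varepsilon\le\eta b/2$. Now use $-g(b)=\eta b$ and $b\ge1/D$. ∎

**Proof of Theorem 2.** Take $\varepsilon,\kappa$ from Lemma 7. Under either hypothesis, each market has a provider with $N_m^{-2}\le w_{i,m}^2\le c/\log2$. For small $c$, each market therefore has $N_m\ge6/\delta$ and at least two providers. It has at most $D$ providers, by the lower bound on shares. Define $\alpha_m=\beta_mN_mh_{0,m}$.

*Step 1: Choosing the partition.* Place each provider in $S$ independently with probability $1/2$. For part (i), call $m$ *even* if $|w_m(S\cap F_m)-w_m(F_m)/2|\le\varepsilon$. For part (ii), call it even if $|w_m(S)-1/2|\le\varepsilon$. Both definitions are symmetric in $S$ and its complement.

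For independent fair bits $\xi_i$, Hoeffding's (1963) inequality states that
$$\mathbb P\Big(\Big|\sum_iw_i(\xi_i-\tfrac12)\Big|>\varepsilon\Big)\le2\exp\Big(-2\varepsilon^2\Big/\sum_iw_i^2\Big).$$
So each market is uneven with probability at most $2D^{-2\varepsilon^2/c}$.

Put $\theta=\kappa/(2D^5)$. For rivals $i,j$, let $E_{ij}$ be the event
$$\sum_{m\ni i,j,\ m\text{ uneven}}\alpha_m>\theta\sum_{m\ni i,j}\alpha_m.$$
By Markov's inequality,
$$\mathbb P(E_{ij})\le4\kappa^{-1}D^{5-2\varepsilon^2/c}\le\frac1{7D^3}$$
for all $D\ge2$, once $c$ is small enough in terms of $\varepsilon$ and $\kappa$.

The event $E_{ij}$ depends only on the positions of $i$ and its rivals. Each position affects at most $D(D+1)$ events. Thus $E_{ij}$ shares variables with at most $D(D+1)^2\le9D^3/4$ events, itself included.

The local lemma states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$ (Alon and Spencer 2016, Chapter 5). It applies here, so some $S$ avoids every $E_{ij}$. If $D\ge n$, there are at most $D^2$ events, and a union bound shows that at least a fraction $1-1/n$ of the sets avoid them all.

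Fix any such $S$. Some market is even, so $S$ and its complement are nonempty.

*Step 2: Choosing the payoffs.* In each market, choose an allocation $y_m$ for each side. Use the proportional allocation, except in even markets in part (i), where we use Lemma 7(ii). Set
$$\phi_i=\sum_{m\ni i}\big(\beta_m\rho_mN_{i,m}+\alpha_my_{i,m}\big).$$
These payoffs sum to the worth of each side. In part (ii) they are the proportional payoffs.

*Step 3: Checking the splits.* Let $Q$ be a subset of a side $C$. Then
$$\phi(Q)-v(Q)=\sum_m\alpha_m\big[y_m(Q)-f_m(w_m(Q))\big].$$
Only markets meeting both $Q$ and $C\setminus Q$ contribute. Let $W$ be their total $\alpha$-weight, and let $W'$ be the weight of the uneven ones among them.

Sum the inequalities that negate $E_{ij}$ over all rivals $i\in Q$ and $j\in C\setminus Q$. Each contributing market is counted at least once and at most $D^2$ times, so $W'\le\theta D^2W$. Lemma 7 now gives
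$$\phi(Q)-v(Q)\ge\frac\kappa{D^2}(W-W')-DW'\ge\frac\kappa{D^2}W-2DW'\ge0.$$
Taking singletons shows that the payoffs are nonnegative. Lemma 1 completes all three parts. ∎

**Proof of Theorem 3.** (i) Fix the triple system of Corollary 1(i). In each market, give each original provider $rk$ servers, and add $k$ single-server providers who operate nowhere else. Keep the prices and set the load to $\rho$. The new providers have total share $\delta=1/(3r+1)$. We claim that some $r$ gives no stable configuration for any $k$.

Otherwise, choose for each $r$ a value of $k$ and a stable configuration, and let $r\to\infty$. Along a subsequence, the partition induced on the original providers is constant. No original market meets three of its coalitions.

For fixed $r$, all markets have the same $N$, $h_0$ and $f$. By Lemma 6(iii), $d_r:=-f(1/3)$ is bounded below by a positive constant. A set with $j$ original providers in a market has a share $w$ within $\delta$ of $j/3$. Lemma 6(i) for $j=0,3$, and Lemma 6(ii) for $j=1,2$, give
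$$f(w)=d_r\big(3\cdot\mathbf 1\{j\ge2\}-j\big)+O(\delta),$$
uniformly in $k$.

Normalise the payoffs as $y_i=(\phi_i-\rho\sum_m\beta_mN_{i,m})/(Nh_0)$. In each coalition with an original member, choose one such member and attach all the new members to it, adding their normalised payoffs to its own. Apply the stability inequalities to the subsets that respect this attachment. The numbers
$$x_i=\frac13\Big(\frac{y_i}{d_r}+\sum_{m\ni i}\beta_m\Big)$$
then satisfy (2) up to errors $O(\delta)$. The singleton inequalities and the equalities keep them bounded. A limit point solves (2) exactly, contradicting Corollary 1(i).

(ii) Start with a set $Z$ of $2k-3$ providers. For each $(k-1)$-subset $X\subset Z$, add a set $Y_X$ of $k$ new providers. Then $n\le2k+k2^{2k-3}\le5^k$. Create the following markets:

- $X\cup\{y\}$ with price $M^2$, for each $X$ and each $y\in Y_X$;
- $Y_X$ with price $M$, for each $X$;
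- every $k$-subset of the providers, with price $1$.

By (W3), $\zeta=(k-1)(\Psi(k-1)-\Psi(k))$ is positive. Let $d$ be the number of markets, and choose $M>\max(1,dk\rho/\zeta)$. Each term of (1) is at most $\beta_mk\rho$.

Suppose that a stable partition exists. Any three providers share a market, so it has at most two coalitions. One of them, $C$, contains some $X$.

If $C$ contains some $y\in Y_X$, apply (1) to $Q=C\setminus\{y\}$. Only markets containing $y$ contribute, and the sum is at most $-\zeta M^2+dk\rho M<0$. Hence $Y_X$ lies entirely in the other coalition $C'$.

Now apply (1) to $Q=C'\setminus\{y\}$ for any $y\in Y_X$. The market $X\cup\{y\}$ contributes zero, so the sum is at most $-\zeta M+dk\rho<0$. This contradicts Lemma 1.

(iii) Take $k2^k$ markets of price one with disjoint sets of $k$ providers. Then $n=k^22^k\le5^k$. A uniformly random $S$ contains no whole market with probability $(1-2^{-k})^{k2^k}\le e^{-k}$.

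Suppose that $S$ contains a market $m$ and that some configuration on $\{S,\mathcal N\setminus S\}$ is stable. For each $i\in m$, the inequality for $S\setminus\{i\}$ gives $\phi_i\le\Psi(1)<\rho$. The providers of $m$ together then receive less than their worth $k\rho$, a contradiction. ∎
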